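\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumitem,hyperref}

\def\Tr{\operatorname{Tr}}
\def\tr{\operatorname{tr}}
\def\>{\rangle}
\def\<{\langle}
\def\id{\mathsf{id}}
\def\mC{\mathcal{C}}
\def\mD{\mathcal{D}}
\def\mE{\mathcal{E}}
\def\mN{\mathcal{N}}
\def\mT{\mathcal{T}}
\def\sH{\mathcal{H}}
\def\fF{\mathfrak{F}}
\def\one{\mathds{1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\pg}{P_{\operatorname{guess}}}
\newcommand{\Hmin}{H_{\operatorname{min}}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Almost less noisy channels, almost degradable channels,\\ and compressibility}
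\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel that is at least as good as a target channel in every ancilla-assisted guessing task can be degraded into that target. We ask whether this survives an additive error $\epsilon$ in the guessing probabilities, when the input dimension is fixed and the output dimensions are finite but unrestricted. It does, uniformly over a family of targets, if and only if their outputs can be approximately compressed to bounded dimension. For $n$ classical input letters and commuting target outputs, an error $\epsilon$ in ancilla-free tasks gives a degradation error $O(\epsilon^{2/(n+1)})$, and the exponent is optimal for every $n\ge3$. For noncommuting outputs no bound tending to zero exists, even with two input letters and arbitrary ancillas. The main tool is a compactness theorem: up to $\epsilon$ in all ancilla-assisted guessing probabilities, there are only finitely many channels with a given input dimension. The output dimension needed to represent them has no computable bound.
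\end{abstract}

\section{Introduction}

Suppose that no guessing task reveals an advantage larger than $\epsilon$ of one channel over another. Can the output of the latter be processed into a good imitation of the output of the former? For $\epsilon=0$ the answer is yes. Building on quantum versions of Blackwell's theorem~\cite{blackwell,shmaya,chefles,buscemi2012}, Buscemi~\cite{buscemi} showed that the `less noisy' ordering~\cite{korner} becomes degradability when it is written in terms of the conditional min-entropy. No ancilla is needed if the target channel has commuting outputs, and in general an ancilla as large as the target's output is enough.

For $\epsilon>0$ one would like an estimate that depends only on the input system, since the output may be very large or, as for an eavesdropper, of unknown size. The appendix of the arXiv version of Ref.~\cite{buscemi} states such an estimate for classical channels: a degradation error of at most $n\epsilon$ in total variation, where $n$ is the number of input letters. The derivation given there, however, sums over output letters, and what it yields is the size of the target's output alphabet in place of $n$. The best general result is Jen\v{c}ov\'a's randomization criterion~\cite{jencova}. It characterizes the degradation error exactly, but it requires $\epsilon$ to be multiplied by the guessing probability of the input ensemble, which can be arbitrarily small. For a plain additive error it too loses a factor that grows with the output.

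The aim of this paper is to decide when the dependence on the output can be removed. With the input dimension $n$ fixed, we prove the following.
\begin{enumerate}[label=\alph*)]
\item An estimate tending to zero with $\epsilon$ holds uniformly over a family of targets if and only if, at each accuracy, their outputs can be compressed to a bounded dimension and then restored. Here the guessing tasks may use arbitrary ancillas. The same families are obtained if the compression may use unlimited entanglement (Proposition~\ref{prop:equivalence}).
\item For classical inputs, commuting target outputs, and ancilla-free tasks, the degradation error is $O(\epsilon^{2/(n+1)})$. For every $n\ge3$ this order is attained by classical channels (Propositions~\ref{prop:upper} and~\ref{prop:lower}). In particular, the bound $n\epsilon$ fails for $n\ge3$, and so does every other bound that is linear in $\epsilon$ and independent of the output.
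\item For noncommuting outputs there is no such estimate. Two channels with binary classical input can agree arbitrarily well in all ancilla-assisted guessing tasks, while neither can be degraded into the other with error below an absolute constant. For $n$ classical letters, the worst-case error as $\epsilon\to0$ is $1-\Theta(n^{-1/2})$ (Propositions~\ref{prop:many} and~\ref{prop:binary}).
\end{enumerate}

Points a) and c) rest on a compactness theorem (Proposition~\ref{prop:compact}). The channels with a given input fall into finitely many classes, inside which all guessing probabilities agree up to $\epsilon$, whatever the ancilla and the number of messages. Every channel thus has a stand-in of bounded output dimension. This contrasts with the recent discovery of quantum information that cannot be \emph{mapped} into bounded dimension without loss of mutual information~\cite{wolff}, even when the reference is one classical bit~\cite{song}. The existence of incompressible sources is therefore not new. What we add is that stand-ins exist nonetheless, and that this makes incompressibility exactly the obstruction to an approximate version of Buscemi's theorem. Our proofs do not use the results of~\cite{wolff,song}.

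Two other lines of work are close to ours. Classical experiments with a fixed finite parameter set are totally bounded in Le Cam's distance~\cite{torgersen}, and weak and strong convergence of quantum experiments were compared in Ref.~\cite{guta}. In operator algebras, Jung~\cite{jung} characterized amenability by the uniqueness of matrix approximations, and Ref.~\cite{atkinson} gives a version for completely positive maps. Point a) is an operational relative of those theorems, and the use of a finite net in its proof follows the same idea.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:general} proves the compactness theorem and point a). Section~\ref{sec:classical} treats commuting outputs and can be read independently of Section~\ref{sec:general}. Section~\ref{sec:quantum} treats noncommuting outputs, and Section~\ref{sec:concl} contains final comments. Appendix~\ref{sec:app} shows that the dimension of the stand-ins has no computable bound.

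\section{Notations and definitions}\label{sec:notation}

All alphabets are finite, and all input, output, and ancillary systems are finite-dimensional.
\begin{itemize}
\item $\op{L}(\sH)$ is the set of operators on $\sH$, and $d_R=\dim\sH_R$. The operator, trace, and diamond norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\diamond$. The positive part of a Hermitian operator $X$ is $X_+$.
\item A \textbf{channel} is a completely positive trace-preserving map. We write $\op{C}_n$ for the set of channels whose input $Q$ has dimension $n$, the output being arbitrary. The outputs of $\mN$ and $\mN'$ are called $R$ and $S$. The \textbf{distance} between two channels with the same output is half the diamond norm of their difference.
\item A \textbf{cq-channel} $\mE=\{\sigma^x\}$ with $n$ letters is the element $\rho\mapsto\sum_x\<x|\rho|x\>\sigma^x$ of $\op{C}_n$. The distance between $\{\sigma^x\}$ and $\{\tau^x\}$ is $\max_x\frac12\|\sigma^x-\tau^x\|_1$. A \textbf{classical channel} is a cq-channel with diagonal outputs.
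\item For a finite family $B=\{B^u\}$ of Hermitian operators,
\begin{equation}\label{eq:dual}
\pg(B)=\max_{M}\sum_u\Tr[M^uB^u]=\min\{\Tr Y:\ Y\ge B^u\ \text{for all }u\},
\end{equation}
where $M$ ranges over POVMs~\cite{ykl}. Optimal solutions satisfy $Y=\sum_uB^uM^u$. We have $|\pg(B)-\pg(B')|\le\sum_u\|B^u-B'^u\|_1$, and for two operators
\begin{equation}\label{eq:helstrom}
\pg(\{B^1,B^2\})=\Tr B^2+\Tr(B^1-B^2)_+ .
\end{equation}
\item An \textbf{encoding} is a finite family $\omega=\{\omega^u_{AQ}\}$ of positive operators of total trace one. Here $A$ is an arbitrary \textbf{ancilla}, and $\Tr\omega^u$ is the probability of the message $u$. We put
\[
\pg(\mN,\omega)=\pg(\{(\id_A\otimes\mN)(\omega^u)\}),
\]
which equals $2^{-\Hmin(U|AR)}$~\cite{krs}.
\end{itemize}

\subsection{`Almost degradable' and `almost less noisy' channels}

\begin{definition}[Deficiency]
For $\mN,\mN'\in\op{C}_n$, the \emph{deficiency} is
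\[
\delta(\mN,\mN')=\min_{\mT}\tfrac12\|\mT\circ\mN-\mN'\|_\diamond ,
\]
where $\mT$ ranges over channels from $R$ to $S$. We call $\mN'$ the \emph{target}.
\end{definition}

\begin{definition}[Guessing gap]
For $\mN,\mN'\in\op{C}_n$, the \emph{guessing gap} is
\[
g(\mN,\mN')=\sup_\omega\big\{\pg(\mN',\omega)-\pg(\mN,\omega)\big\},
\]
with no restriction on the ancilla or on the number of messages. The supremum over encodings without ancilla is $g_0(\mN,\mN')$. The two channels are \emph{$\epsilon$-equivalent} if $g(\mN,\mN')\le\epsilon$ and $g(\mN',\mN)\le\epsilon$.
\end{definition}

Data processing gives $0\le g_0\le g\le\delta$. Ref.~\cite{buscemi} shows that $g=0$ implies $\delta=0$, and that $g_0=0$ suffices for targets with commuting outputs. Theorem~1 of Ref.~\cite{jencova} states that $\delta(\mN,\mN')\le\epsilon$ if and only if $\pg(\mN',\omega)\le\pg(\mN,\omega)+\epsilon\pg(\omega)$ for all encodings with $d_A=d_S$ and $d_S^2$ equiprobable messages. Such encodings have $\pg(\omega)\ge d_S^{-2}$, so that, for any input dimension,
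\begin{equation}\label{eq:jencova}
\delta(\mN,\mN')\le d_S^2\,g(\mN,\mN').
\end{equation}
Our question is when $d_S$ can be eliminated, allowing a worse dependence on $g$.

\begin{definition}[Stable families]
A family $\fF\subseteq\op{C}_n$ is \emph{stable} if for every $\eta>0$ there is $\epsilon>0$ such that $g(\mN,\mN')\le\epsilon$ implies $\delta(\mN,\mN')\le\eta$, for all $\mN\in\op{C}_n$ and all $\mN'\in\fF$.
\end{definition}

\begin{definition}[Compressible families]\label{def:compress}
A family $\fF\subseteq\op{C}_n$ is \emph{compressible} if for every $\eta>0$ there is an integer $k$ with the following property. For each $\mN'\in\fF$ there are channels $\mC$ and $\mD$ such that $\mC$ has output dimension at most $k$, and $\mD\circ\mC\circ\mN'$ is within distance $\eta$ of $\mN'$. The family is \emph{compressible with entanglement} if the same holds with $\mD\circ\mC\circ\mN'$ replaced by
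\[
\rho\mapsto\mD\circ(\id_B\otimes\mC)\big(\phi_{BA}\otimes\mN'(\rho)\big),
\]
where $\mC$ acts on $AS$, and $\phi_{BA}$ is a state of any dimension, which may depend on $\mN'$.
\end{definition}

\section{Compactness and a general equivalence}\label{sec:general}

\begin{proposition}\label{prop:compact}
For every $n$ and every $\epsilon>0$, the set $\op{C}_n$ can be partitioned into finitely many classes such that any two channels in the same class are $\epsilon$-equivalent.
\end{proposition}

The proof has three steps. We bound the number of messages, we reduce to bounded operators, and we approximate the guessing probability using finitely many moments. The first step is a hashing lemma. Unlike privacy amplification~\cite{renner}, it is informative also when the guessing probability is not small.

\begin{lemma}\label{lem:hash}
Let $B=\{B^u:u\in\set{U}\}$ be positive operators of total trace one. For every $K\ge2$ there is a function $h:\set{U}\to\{1,\dots,K\}$ such that the merged family $B_h=\{\sum_{u:h(u)=k}B^u\}_k$ satisfies
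\[
\pg(B_h)\le\pg(B)+15K^{-1/3}.
\]
\end{lemma}

\begin{proof}
Put $q=1/K$, $\eta=K^{-1/3}$, $\lambda=q/\eta=\eta^2$, and $c=1+\lambda$. We work on the support $\sH$ of $\sum_uB^u$. Let $Y_0$ be optimal in Eq.~(\ref{eq:dual}), and define
\[
Y=Y_0+\eta\sum_uB^u,\qquad X_u=Y^{-1/2}B^uY^{-1/2},\qquad \Sigma=\sum_uX_u .
\]
Then $0\le X_u\le\one$, $q\Sigma\le\lambda\one$, and $\Tr[Y\Sigma]=1$. Choose $h$ uniformly at random, and let $T_k=\sum_{u:h(u)=k}X_u$. The operator $Y^{1/2}\big(c+\sum_k(T_k-c)_+\big)Y^{1/2}$ dominates every member of $B_h$. Hence
\begin{equation}\label{eq:hash}
\mathbb{E}\,\pg(B_h)\le c\Tr Y+K\Tr\big[Y\,\mathbb{E}(T_1-c)_+\big].
\end{equation}

We have $T_1=\sum_ue_uX_u$, with independent Bernoulli variables $e_u$ of mean $q$. Let $T$ be multiplication by $T_1$ on the Hilbert space of $\sH$-valued functions of these variables, with inner product $\mathbb{E}\<\cdot|\cdot\>$. For each variable use the orthonormal basis $|0\>=1$, $|1\>=(e_u-q)/s$, where $s=\sqrt{q(1-q)}$. Then $T=T_0+V+V^\dag$, with
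\[
T_0=q\,\one\otimes\Sigma+(1-2q)\sum_u|1\>\<1|_u\otimes X_u,\qquad V=s\sum_u|1\>\<0|_u\otimes X_u .
\]
Call \emph{level} the number of factors in the state $|1\>$. Level zero consists of the constant functions. Let $\Pi$ project onto levels zero and one. It commutes with $T_0$, and $\|T_0\Pi\|\le c$. For $\psi$ of level zero, $\|V\psi\|^2\le q\sum_u\|X_u\psi\|^2\le\lambda\|\psi\|^2$. For $\psi$ of level one, with components $\psi_u\in\sH$,
\[
\|V\psi\|^2\le q\sum_{u<v}\|X_u\psi_v+X_v\psi_u\|^2\le2\lambda\|\psi\|^2 .
\]
The first estimate also gives $\|V^\dag\Pi\|\le\sqrt\lambda$. Thus $\|(V+V^\dag)\Pi\|\le3\eta$.

We now argue as in the Davis--Kahan theorem~\cite{davis}. For $t>0$, let $E_t$ be the spectral projection of $T$ on $[c+t,\infty)$. From $TE_t\Pi=E_t\Pi T_0\Pi+E_t(V+V^\dag)\Pi$ we get $(c+t)\|E_t\Pi\|\le c\|E_t\Pi\|+3\eta$, that is, $\|E_t\Pi\|\le3\eta/t$. Therefore
\[
\|\Pi(T-c)_+\Pi\|\le\int_0^\infty\min\{1,9\eta^2/t^2\}\,dt=6\eta .
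\]
Since $c\ge1$, we have $(T-c)_+\le T(T-c)_+T$. If $\psi$ is constant, then $T\psi$ lies in the range of $\Pi$, and so
\[
\<\psi|\mathbb{E}(T_1-c)_+|\psi\>\le6\eta\|T\psi\|^2\le6\eta\Big(q^2\|\Sigma\psi\|^2+q\sum_u\|X_u\psi\|^2\Big)\le12\eta q\<\psi|\Sigma|\psi\> .
\]
The last term in Eq.~(\ref{eq:hash}) is thus at most $12\eta$. The first is $(1+\eta^2)(\pg(B)+\eta)\le\pg(B)+3\eta$.
\end{proof}

The next lemma is an elementary finite-dimensional form of reduction to a trace, in the spirit of Ref.~\cite{hjx}. Spectral binning of a similar kind appears in Ref.~\cite{wolff}.

\begin{lemma}\label{lem:flat}
For every $m$ and $\eta>0$ there is $L$ with the following property. Given Hermitian operators $Z_1,\dots,Z_m$ with $\|Z_i\|_1\le1$, in any dimension, there are a density operator $\tau$ and Hermitian operators $X_1,\dots,X_m$ such that
\[
[\tau,X_i]=0,\qquad\|X_i\|\le L,\qquad\|Z_i-\tau X_i\|_1\le\eta .
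\]
\end{lemma}

\begin{proof}
Let $\sigma=\sum_i|Z_i|$. We may assume that $\sigma\neq0$ and work on its support. Then $\Tr\sigma\le m$, and $Z_i=\sigma^{1/2}W_i\sigma^{1/2}$ with $\|W_i\|\le1$. For $j\in\mathbb{Z}$, let $E_j$ be the spectral projection of $\sigma$ on $[4^j,4^{j+1})$, and put $p_j=\Tr[\sigma E_j]$. The rank of $E_j$ is at most $4^{-j}p_j$. For $l<j$ this gives
\[
\|E_jZ_iE_l\|_1\le4^{-j}p_j\,2^{j+1}2^{l+1}=4p_j2^{l-j}.
\]
Cut $\mathbb{Z}$ into intervals $I$ of length $N$, with a uniformly random offset. Put $F_I=\sum_{j\in I}E_j$ and $\tilde Z_i=\sum_IF_IZ_iF_I$. The indices $j$ and $l$ are separated with probability at most $|j-l|/N$. Hence, for some offset,
\[
\sum_i\|Z_i-\tilde Z_i\|_1\le2m\sum_j4p_j\sum_{k\ge1}\frac{k2^{-k}}{N}\le\frac{16m^2}{N}.
\]
Take $N=\lceil16m^2/\eta\rceil$, and let $\tau_0=\sum_I4^{\min I}F_I$, so that $\tau_0\le\sigma\le4^N\tau_0$. The state $\tau=\tau_0/\Tr\tau_0$ commutes with $\tilde Z_i$, and $\pm\tilde Z_i\le\sigma\le m4^N\tau$. We can therefore take $X_i=\tau^{-1}\tilde Z_i$ and $L=m4^N$.
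\end{proof}

\begin{lemma}\label{lem:moments}
For all $K$, $L$, and $\eta>0$ there are finitely many polynomials $p_t$ in $K$ noncommuting variables such that
\[
\Big|\pg(\{\tau X^u\})-\min_t\operatorname{Re}\Tr\big[\tau\,p_t(X^1,\dots,X^K)\big]\Big|\le\eta
\]
for every density operator $\tau$, in any dimension, and all Hermitian $X^1,\dots,X^K$ of norm at most $L$ that commute with $\tau$.
\end{lemma}

\begin{proof}
We may assume $L=1$ and $\tau>0$. On the commutant $\mathcal{A}$ of $\tau$, the functional $\tr X=\Tr[\tau X]$ is a normalized trace. Let $\|\cdot\|_2$ be its Hilbert norm. The problem~(\ref{eq:dual}) splits over the eigenspaces of $\tau$. Its value $P$ is therefore the minimum of $\tr Y$ over $Y\in\mathcal{A}$ with $Y\ge X^u$ for all $u$. A minimizer has the form $Y_*=\sum_uX^uM^u$, so $\|Y_*\|\le K$.

For $\gamma>0$ let $f(s)=\frac12(s+\sqrt{s^2+\gamma^2})$. This function is convex, with $s_+\le f(s)\le s_++\gamma$ and $0\le f'\le1$. On the Hermitian part of $\mathcal{A}$ consider the convex function
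\[
\Phi(Y)=\tr\Big[Y+\sum_uf(X^u-Y)\Big].
\]
The operator in brackets dominates every $X^u$, so $\Phi\ge P$. Also $\Phi(Y_*)\le P+K\gamma$. The gradient $G(Y)=\one-\sum_uf'(X^u-Y)$ has operator norm at most $K$. Run $N$ steps of gradient descent, with $Y_0=0$ and $Y_{t+1}=Y_t-N^{-1/2}G(Y_t)$. By convexity,
\[
\|Y_{t+1}-Y_*\|_2^2\le\|Y_t-Y_*\|_2^2-2N^{-1/2}\big(\Phi(Y_t)-\Phi(Y_*)\big)+K^2/N .
\]
Summing over $t<N$ gives $P\le\min_{t<N}\Phi(Y_t)\le P+K\gamma+K^2N^{-1/2}$. Fix $\gamma$ and $N$ so that the error is at most $\eta/2$.

The operator $Y_t+\sum_uf(X^u-Y_t)$ is obtained from $\one$ and the $X^u$ by a fixed finite sequence of linear combinations and applications of $f$ and $f'$. All intermediate operators have norms bounded independently of the $X^u$. By the Weierstrass theorem, applied at each step, this operator is within $\eta/2$ in norm of a fixed polynomial $p_t(X^1,\dots,X^K)$.
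\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
Fix $K\ge2$ with $15K^{-1/3}\le\epsilon/2$. Given $\mN$, $\mN'$, and an encoding, merge the messages with the function that Lemma~\ref{lem:hash} provides for the outputs of $\mN$. The guessing probability for $\mN$ grows by at most $\epsilon/2$, and that for $\mN'$ does not decrease. It is therefore enough to make the guessing probabilities agree within $\epsilon/2$, inside each class, for encodings with $K$ messages.

Fix a basis $\pi_1,\dots,\pi_{n^2}$ of $\op{L}(\sH_Q)$ consisting of states. Then $\omega^u=\sum_i\alpha_i^u\otimes\pi_i$, where the $\alpha^u_i$ are Hermitian, with trace norms bounded in terms of $n$. Accordingly,
\[
(\id\otimes\mN)(\omega^u)=\sum_i\alpha^u_i\otimes\mN(\pi_i).
\]
For each channel, fix an approximation $(\tau,X_i)$ of the $n^2$ states $\mN(\pi_i)$ as in Lemma~\ref{lem:flat}. For each encoding, fix likewise, after rescaling, an approximation $(\tau_A,W^u_i)$ of the $Kn^2$ operators $\alpha^u_i$. With an accuracy depending only on $n$ and $\epsilon$, we can ensure that $\pg(\mN,\omega)$ is within $\epsilon/10$ of
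\[
\pg\Big(\Big\{(\tau_A\otimes\tau)\sum_iW^u_i\otimes X_i\Big\}_u\Big).
\]
The norms of all $W^u_i$ and $X_i$ are bounded in terms of $n$ and $\epsilon$.

By Lemma~\ref{lem:moments}, the last quantity is within $\epsilon/10$ of the minimum of the real parts of finitely many polynomial expectations. Expanding the tensor products, each expectation becomes a linear combination of the moments
\[
\Tr[\tau X_{i_1}\cdots X_{i_l}]
\]
of bounded degree $l$. The coefficients depend only on the encoding, and they are bounded in terms of $n$ and $\epsilon$. As $\mN$ varies, the vector of these moments stays in a bounded subset of a finite-dimensional space. Partition that subset into finitely many cells, so small that each expectation varies by at most $\epsilon/10$ on each cell, for every encoding. Two channels in the same cell then have guessing probabilities within $5\epsilon/10$ of each other.
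\end{proof}

Choosing one channel from each class, we obtain the stand-ins announced above.

\begin{corollary}\label{cor:standin}
For every $n$ and $\epsilon>0$ there is a least integer $d_*(n,\epsilon)$ such that each channel in $\op{C}_n$ is $\epsilon$-equivalent to a channel of output dimension at most $d_*(n,\epsilon)$.
\end{corollary}

\begin{remark}\label{rem:entropy}
Equivalent channels are also close in the sense of the usual less noisy ordering. If $\mN,\mN'\in\op{C}_n$ are $\epsilon$-equivalent with $0<\epsilon\le1/2$, then for every input state $\omega_{UAQ}$, even with $U$ quantum, the von Neumann entropies in nats satisfy
\[
|H(U|AR)-H(U|AS)|\le4\epsilon\big(n^2+1+\ln\tfrac1{2\epsilon}\big).
\]
To see this, for $B=A$ and $B=UA$ let $\rho$ and $\sigma$ be the images of $\omega_{BQ}$ and $\omega_B\otimes\one/n$ under $\id\otimes\mN$, and let $D_B=D(\rho\|\sigma)$. Then $\rho\le n^2\sigma$ and $H(U|AR)=H(U|A)+D_A-D_{UA}$. Frenkel's formula~\cite{frenkel,ht} reads
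\[
D(\rho\|\sigma)=\int_1^\infty\big(t^{-1}\Tr(\rho-t\sigma)_++t^{-2}\Tr(\sigma-t\rho)_+\big)\,dt .
\]
The first trace vanishes for $t\ge n^2$. By Eq.~(\ref{eq:helstrom}), each trace changes by at most $\min\{1,2t\epsilon\}$ when $\mN$ is replaced by $\mN'$. Integration gives the claim.
\end{remark}

We can now characterize stability.

\begin{proposition}\label{prop:equivalence}
For any $n$ and any family $\fF\subseteq\op{C}_n$, the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\fF$ is stable;
\item for every $\eta>0$ there is $\epsilon>0$ such that any two $\epsilon$-equivalent channels $\mN,\mN'\in\fF$ satisfy $\delta(\mN,\mN')\le\eta$;
\item $\fF$ is compressible;
\item $\fF$ is compressible with entanglement.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (i) implies (ii), and (iii) implies (iv).

Assume (ii). Given $\eta$, take the corresponding $\epsilon$ and the partition of Proposition~\ref{prop:compact}. From each class that meets $\fF$ choose a representative in $\fF$, and let $k$ be the largest of their output dimensions. If $\mN'\in\fF$ has representative $\mN$, then $\delta(\mN',\mN)\le\eta$ and $\delta(\mN,\mN')\le\eta$. Let $\mC$ and $\mD$ attain these two deficiencies. Then $\mD\circ\mC\circ\mN'$ is within $2\eta$ of $\mN'$, which proves (iii).

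Assume (iv), and take $k,\phi,\mC,\mD$ as in Definition~\ref{def:compress} for a target $\mN'\in\fF$. The system $A$ can be absorbed into the ancilla, and $\mC$ cannot increase a guessing probability. Hence, for any $\mN\in\op{C}_n$,
\[
g\big(\id_A\otimes\mN,\ \mC\circ(\id_A\otimes\mN')\big)\le g(\mN,\mN').
\]
By Eq.~(\ref{eq:jencova}), some channel $\mT$ brings $\mT\circ(\id_A\otimes\mN)$ within $k^2g(\mN,\mN')$ of $\mC\circ(\id_A\otimes\mN')$. The degrading map $Z\mapsto\mD\circ(\id_B\otimes\mT)(\phi\otimes Z)$ then shows that
\[
\delta(\mN,\mN')\le k^2g(\mN,\mN')+\eta .
\]
Since $k$ depends only on $\eta$, this proves (i).
\end{proof}

\section{First case study: the semiclassical and classical cases}\label{sec:classical}

For cq-channels with commuting target outputs, stability holds with an explicit rate and without ancillas. In this section, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

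\begin{proposition}\label{prop:upper}
Let $\mE=\{\sigma^x\}$ and $\mE'=\{\tau^x\}$ be cq-channels with $n\ge2$ letters, and suppose that the $\tau^x$ commute. Then
\[
\delta(\mE,\mE')\le C\,g_0(\mE,\mE')^{2/(n+1)}.
\]
\end{proposition}

\begin{proof}
Write $\tau^x=\sum_zp'(z|x)|z\>\<z|$, and use as degrading map a measurement $M$ with outcomes $z$. Its error is the maximum of
\[
\sum_{x,z}a_z(x)\big(p'(z|x)-\Tr[\sigma^xM^z]\big)
\]
over the compact convex set of arrays $a\ge0$ with $\sum_x\max_za_z(x)\le1$. By the minimax theorem, one such array satisfies
\begin{equation}\label{eq:minimax}
\delta(\mE,\mE')\le\sum_{x,z}a_z(x)p'(z|x)-\pg\Big(\Big\{\sum_xa_z(x)\sigma^x\Big\}_z\Big).
\end{equation}
Let $\Gamma\subset\mathbb{R}^n$ be the convex hull of the vectors $a_z$. By the Bronshtein--Ivanov theorem~\cite{bi}, a compact convex subset of the unit ball of $\mathbb{R}^n$ is within Hausdorff distance $CK^{-2/(n-1)}$ of the convex hull of $K$ of its points, for every $K\ge1$. Take such points $b_1,\dots,b_K\in\Gamma$. Then
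\[
\pg\Big(\Big\{\sum_xb_u(x)\tau^x\Big\}_u\Big)=\sum_z\max_u\sum_xb_u(x)p'(z|x)\ge\sum_{x,z}a_z(x)p'(z|x)-CK^{-2/(n-1)}.
\]
Each $b_u$ is a convex combination of the $a_z$. By Eq.~(\ref{eq:dual}), $\pg(\{\sum_xb_u(x)\sigma^x\}_u)$ is therefore at most the guessing probability appearing in Eq.~(\ref{eq:minimax}). Finally, the array $b$ has total weight at most $K$, so it is an ancilla-free encoding multiplied by at most $K$. We conclude that
\[
\delta\le Kg_0+CK^{-2/(n-1)}.
\]
Take $K=\lceil g_0^{-(n-1)/(n+1)}\rceil$, or let $K\to\infty$ if $g_0=0$.
\end{proof}

\subsection{The classical case}

The exponent cannot be improved, even if both channels are classical.

\begin{proposition}\label{prop:lower}
For every $n\ge3$ and every sufficiently small $\epsilon>0$, there are classical channels $p,p'$ with $n$ input letters such that
\[
g_0(p,p')\le\epsilon\qquad\text{and}\qquad\delta(p,p')\ge c\,\epsilon^{2/(n+1)}.
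\]
\end{proposition}

We use the standard description of a channel by its distribution of posteriors~\cite{blackwell,torgersen}. Let $\mathbb{V}=\{w\in\mathbb{R}^n:\sum_xw_x=0\}$, a Euclidean space of dimension $d=n-1$. Let $\Delta=\{w\in\mathbb{V}:\max_xw_x\le1\}$. This is a simplex centered at $0$, with vertices $v_x=(1,\dots,1)-ne_x$ and barycentric coordinates $(1-w_x)/n$. A finitely supported probability measure $\mu$ on $\Delta$ with mean zero defines the channel $p(w|x)=\mu(w)(1-w_x)$. We need three facts.
\begin{enumerate}[label=(\Alph*)]
\item For a joint distribution $q(u,x)$, the guessing probability is $\int\max_u\ell_u\,d\mu$, where $\ell_u(w)=\sum_xq(u,x)(1-w_x)$. These affine functions satisfy $\sum_u|\nabla\ell_u|\le1$.

\item Let $f$ be convex on $\mathbb{V}$, with $|f|\le C$ on $2\Delta$. If $\mu,\mu'$ define $p,p'$, then $\int f\,d(\mu'-\mu)\le C\delta(p,p')$. Indeed, at each atom $w'$ of $\mu'$ write a supporting affine function of $f$ as $\sum_xa_{w'}(x)(1-w_x)$, where $|a_{w'}(x)|\le C$. The pairing of $a$ with $p'$ equals $\int f\,d\mu'$. Its pairing with any degraded version of $p$ is at most $\int f\,d\mu$.

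\item Let $\Theta$ be a finitely supported signed measure on $\Delta$, of total variation at most $C$, that annihilates affine functions. Then $c\,\Theta=\mu'-\mu$ for two measures as above, with $c=1/(nC)$. Indeed, the positive and negative parts of $c\,\Theta$ give the same integral $m_x\le1/n$ to the function $(1-w_x)/n$. Add to both an atom of mass $1/n-m_x$ at each $v_x$.
\end{enumerate}

We shall build $\Theta$ from many small copies of one configuration. A guessing task will be able to profit from a copy only by spending a separate message on it.

For a polytope $F$, let $J_F(f)$ be the average of $f$ over the vertices of $F$, minus the value of $f$ at their centroid. If $f$ is convex and the affine function $\ell$ supports it at that centroid, then
\begin{equation}\label{eq:jensen}
0\le f-\ell\le N_FJ_F(f)\quad\text{on }F,
\end{equation}
where $N_F$ is the number of vertices. Cut $\Delta$ into the cell $\Delta/2$ and the $n$ cells $F_x=\{w\in\Delta:w_x=\max_yw_y\ge1/2\}$. For $\kappa>0$ put
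\[
J=J_\Delta,\qquad\Lambda=\kappa J-J_{\Delta/2}-\sum_xJ_{F_x},\qquad f_0(w)=(2\max_xw_x-1)_+ .
\]
The function $f_0$ is convex, is affine on each cell, and equals one on $\partial\Delta$. Hence $\Lambda(f_0)=\kappa$.

\begin{lemma}\label{lem:local}
If $n\ge3$, then $\kappa>0$ can be chosen with the following property. Whenever $f$ is convex on $\mathbb{V}$, $\Lambda(f)>0$, and $\ell$ supports $f$ at $0$, we have $f-\ell\ge J(f)/2>0$ on $\partial\Delta$.
\end{lemma}

\begin{proof}
Note that $\Lambda(f)>0$ forces $J(f)>0$. Suppose that no $\kappa$ works. Subtracting $\ell$ and rescaling, we obtain convex functions $f_j\ge0$ with
\[
f_j(0)=0,\qquad J(f_j)=1,\qquad J_{\Delta/2}(f_j)+\sum_xJ_{F_x}(f_j)\to0,\qquad\min_{\partial\Delta}f_j<1/2 .
\]
By Eq.~(\ref{eq:jensen}), they are bounded by $n$ on $\Delta$, and on each cell they are uniformly within $o(1)$ of an affine function. A subsequence thus converges uniformly on $\Delta$ to a function $f$ that is affine on each cell. Since $f\ge0$ and $f(0)=0$, it vanishes on $\Delta/2$. It therefore has the form $t_x(2w_x-1)$ on $F_x$. As $n\ge3$, any two cells $F_x,F_y$ share a vertex $v_z$ with $z\neq x,y$, so all $t_x$ are equal. From $J(f)=1$ we get $f=f_0$, contradicting $\min_{\partial\Delta}f\le1/2$.
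\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $\kappa$ as in Lemma~\ref{lem:local}, and let $a=\max_{w\in\Delta}|w|^2$. Fix $\varrho\ge\sqrt a$ such that $a+f_0(w)\le|w|^2$ whenever $|w|\ge\varrho$. For small $h>0$, choose a set $G\subset\Delta/4$ of $N$ points, with mutual distances at least $2\varrho h$ and $ch^{-d}\le N\le Ch^{-d}$. For $y\in G$ write $f_y(w)=f(y+hw)$, and define
\[
\Theta(f)=\frac1N\sum_{y\in G}\Lambda(f_y)-bh^2J(f),
\]
with a constant $b>0$ chosen below. Let $p,p'$ be the channels given by~(C).

\emph{The deficiency.} Consider
\[
f^*(w)=\max\Big\{|w|^2,\ \max_{y\in G}\Big[|w|^2-|w-y|^2+h^2a+h^2f_0\Big(\frac{w-y}h\Big)\Big]\Big\}.
\]
This function is convex, because $|w|^2-|w-y|^2$ is affine in $w$. The term indexed by $y$ is at least $|w|^2$ on $y+h\Delta$. It is at most $|w|^2$ where $|w-y|\ge\varrho h$, and at most $|w|^2+Ch^2$ everywhere. Hence $f^*$ is bounded on $2\Delta$, uniformly in $h$, and $f^*_y$ equals $h^2f_0$ plus an affine function on $\Delta$. Fix $b$ so small that $bJ(f^*)\le\kappa/2$ for all small $h$. Then $\Theta(f^*)\ge\kappa h^2/2$, and (B) gives
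\begin{equation}\label{eq:deltalow}
\delta(p,p')\ge ch^2 .
\end{equation}

\emph{The guessing gap.} Let $f=\max_u\ell_u$ be as in (A), and let $G_+=\{y\in G:\Lambda(f_y)>0\}$. For $y\in G_+$ choose a message $u(y)$ with $\ell_{u(y)}(y)=f(y)$, and put
\[
\xi_y=\nabla\ell_{u(y)},\qquad r_y=\frac{J(f_y)}{2h\sqrt a}>0 .
\]
By Lemma~\ref{lem:local} and convexity along rays from $y$, we have $f(w)-\ell_{u(y)}(w)\ge r_y|w-y|$ outside $y+h\Delta$. Apply this at another point $y'\in G_+$, exchange $y$ and $y'$, and add. The result is
\[
\<\xi_{y'}-\xi_y,\ y'-y\>\ge(r_y+r_{y'})|y'-y| .
\]
The open balls with centers $\xi_y$ and radii $r_y$ are therefore disjoint. In particular the messages $u(y)$ are distinct, and $\sum_{y\in G_+}|\xi_y|\le1$.

If $\ell$ supports $f$ at $0$, then Eq.~(\ref{eq:jensen}) and convexity show that $f-\ell$ is $CJ(f)$-Lipschitz on $\Delta/2$. Thus $|\xi_y-\nabla\ell|\le CJ(f)$ and $r_y\le CJ(f)$, so all our balls lie in one ball of radius $CJ(f)$. We use the following consequence of a volume comparison and H\"older's inequality: if $M$ disjoint balls lie in a ball of radius $s$, their radii add up to at most $sM^{1-1/d}$.

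Fix $\theta\in(0,1)$, and let $h$ be so small that $\theta N\ge1$. Put in a first group the points of $G_+$ with $|\xi_y|>1/(\theta N)$. There are at most $\theta N$ of them. If exactly one point remains, add it to this group. If at least two remain, disjointness forces each of their radii to be at most $2/(\theta N)$, so their balls lie in a ball of radius $3/(\theta N)$. In all cases,
\[
\sum_{y\in G_+}r_y\le CJ(f)(2\theta N)^{1-1/d}+\frac3{\theta N}N^{1-1/d}.
\]
For $y\in G_+$ we have $\Lambda(f_y)\le\kappa J(f_y)\le Chr_y$. It follows that
\[
\Theta(f)\le(C\theta^{1-1/d}-b)\,h^2J(f)+C\theta^{-1}h^{d+2},
\]
with $C$ independent of $\theta$. Since $d\ge2$, we can fix $\theta$, depending only on $n$, so that the first term is not positive. By (A), $g_0(p,p')\le Ch^{n+1}$. Together with Eq.~(\ref{eq:deltalow}), this proves the claim for $h=c\,\epsilon^{1/(n+1)}$.
\end{proof}

\begin{remark}
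The target just constructed has an output alphabet $\set{Z}$ of size $O(h^{-d})$, so $\delta\ge c|\set{Z}|g_0$. The inequality $\delta\le|\set{Z}|g_0$, which is what the argument in the appendix of Ref.~\cite{buscemi} proves, thus has the right order already for three input letters. Two letters are an exception. For classical channels with $n=2$, the deficiency is determined by two-decision problems~\cite{torgersen}, and consequently it is bounded linearly by $g_0$.
\end{remark}

\section{Second case study: noncommuting outputs}\label{sec:quantum}

By Proposition~\ref{prop:compact}, every infinite sequence in $\op{C}_n$ contains two $\epsilon$-equivalent members, for any $\epsilon>0$. To disprove stability, we only need a sequence whose members are hard to degrade into each other.

\begin{lemma}\label{lem:free}
Let $n\ge2$ and $r=\lceil\sqrt n\,\rceil$, and put
\[
\beta_n=\frac rn\Big(1+\frac3{\sqrt r}+\frac{\sqrt n}r\Big)^2=\frac{4+o(1)}{\sqrt n}.
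\]
There is an infinite sequence of $n$-tuples of projections $P^{(j)}_1,\dots,P^{(j)}_n$, of rank $d_j/r$ in $\mathbb{C}^{d_j}$, such that the states $\rho^{(j)}_x=rP^{(j)}_x/d_j$ satisfy
\[
\frac1n\sum_x\Tr\big[P^{(j)}_x\,\mT(\rho_x^{(i)})\big]\le\beta_n
\]
for all $i\neq j$ and all channels $\mT$.
\end{lemma}

\begin{proof}
Consider the free product of $n$ cyclic groups of order $r$, with generators $s_x$, in its left regular representation. Let $p_x=\frac1r\sum_{k=0}^{r-1}s_x^k$. These are free projections of trace $1/r$. We use the strong asymptotic freeness theorem of Collins and Male~\cite{collins} in the following form. Take $n$ independent uniformly random projections of rank $d/r$ in $\mathbb{C}^d$, and let $d\to\infty$ through multiples of $r$. Then the norm of any fixed polynomial in them, with matrix coefficients, converges almost surely to the norm of the same polynomial in the $p_x$.

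We bound the limiting norms by the usual first-letter decomposition (compare Ref.~\cite{hp}). Let $e_x$ project onto the reduced words that begin with a nontrivial power of $s_x$. The $e_x$ are mutually orthogonal, and $(\one-e_x)p_x(\one-e_x)=(\one-e_x)/r$. Split $p_x=p_xe_x+p_x(\one-e_x)$. For any projection matrices $P_x$ and any unit vector $\psi$, the triangle inequality gives
\[
\<\psi|\sum_xP_x\otimes p_x|\psi\>^{1/2}=\Big(\sum_x\|(P_x\otimes p_x)\psi\|^2\Big)^{1/2}\le1+r^{-1/2}\Big\|\sum_xP_x\Big\|^{1/2}.
\]
Taking $P_x=1$ shows in particular that $\|\sum_xp_x\|^{1/2}\le1+\sqrt{n/r}$. We can thus choose the tuples one after another, in sufficiently large dimensions, so that
\[
\Big\|\sum_xP^{(j)}_x\Big\|^{1/2}\le2+\sqrt{n/r},\qquad
\Big\|\sum_x(P^{(i)}_x)^T\otimes P^{(j)}_x\Big\|^{1/2}\le1+\frac3{\sqrt r}+\frac{\sqrt n}r\quad(i<j).
\]
Transposing both factors gives the second bound for $i>j$ as well. The Choi operator $C_\mT$ is positive and has trace $d_i$, and the average in the statement equals
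\[
\frac r{nd_i}\Tr\Big[C_\mT\sum_x(P^{(i)}_x)^T\otimes P^{(j)}_x\Big]\le\beta_n.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:many}
For every $n\ge2$ and $\epsilon>0$ there are two $\epsilon$-equivalent cq-channels with $n$ letters whose deficiencies, in both directions, are at least $1-\beta_n$. On the other hand, any two cq-channels with $n$ letters satisfy $\delta\le1-n^{-1/2}+g_0$.
\end{proposition}

\begin{proof}
The test $P^{(j)}_x$ accepts $\rho^{(j)}_x$ with certainty. By Lemma~\ref{lem:free}, the cq-channels $\{\rho^{(j)}_x\}_x$ therefore have mutual deficiencies at least $1-\beta_n$. By Proposition~\ref{prop:compact}, two of them are $\epsilon$-equivalent.

For the second claim, let the channels be $\{\sigma^x\}$ and $\{\tau^x\}$. By the minimax theorem, it suffices to bound the average error for each fixed prior $q(x)$. If $\pg(\{q(x)\tau^x\})\ge n^{-1/2}$, guess $x$ from $\sigma^x$ and prepare the corresponding $\tau^x$. The guess is correct with probability at least $n^{-1/2}-g_0$. Otherwise, Eq.~(\ref{eq:dual}) provides a state that dominates $\sqrt n\,q(x)\tau^x$ for every $x$. Preparing that state gives an average error of at most $1-\sqrt n\sum_xq(x)^2\le1-n^{-1/2}$.
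\end{proof}

To reach two input letters, we store a whole tuple of projections in a single pair of states and read it back from the optimal binary tests. This is a robust instance of the fact that Neyman--Pearson tests generate the minimal sufficient algebra~\cite{vlw}.

\begin{proposition}\label{prop:binary}
There is an absolute constant $c_0>0$ such that, for every $\epsilon>0$, there are two $\epsilon$-equivalent cq-channels with two letters whose deficiencies, in both directions, are at least $c_0$.
\end{proposition}

\begin{proof}
Fix $m$ with $\beta_m\le1/2$, and apply Lemma~\ref{lem:free} with $m$ in place of $n$. In this proof, $C$ and the constants in $O(\cdot)$ depend only on $m$. Given one of the tuples $P_1,\dots,P_m$, acting on $\mathbb{C}^d$, define on $\sH=\mathbb{C}^{m+2}\otimes\mathbb{C}^d$
\[
\Omega=\sum_{k=0}^{m+1}(k+1)|k\>\<k|\otimes\one,\qquad
X=\sum_{k=1}^{m+1}|0\>\<k|\otimes\one+\sum_{x=1}^m|x\>\<m+1|\otimes P_x+\text{h.c.}
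\]
Let $\mE$ consist of the two states proportional to $\Omega$ and to $\one+\kappa X$, where $\kappa>0$ is small. Write $\tr$ for the normalized trace. Neither $\tr\Omega$ nor $\tr(\one+\kappa X)=1$ depends on the tuple.

\emph{Reading back the projections.} For $l=1,\dots,m+1$ and $t\in\{l+\frac13,l+\frac23\}$, put $G_t=\Omega-t(\one+\kappa X)$, and let $\Pi_t$ project onto the positive spectral subspace of $G_t$. For small $\kappa$ we have $|G_t|\ge\one/4$. Write $E_k=|k\>\<k|\otimes\one$ and $X_{kk'}=E_kXE_{k'}$. First-order perturbation theory gives, in operator norm,
\[
\Pi_t=\sum_{k\ge l}E_k-\kappa tH_l+O(\kappa^2),\qquad H_l=\sum_{k\ge l>k'}\frac{X_{kk'}+X_{k'k}}{k-k'} .
\]
There are two values of $t$ for each $l$. Hence each $E_k$ and each $H_l$ is within $O(\kappa)$ of a linear combination of $\one$ and the $\Pi_t$, with coefficients depending only on $m$ and $\kappa$.

Each block $X_{kk'}$ with $k\neq k'$ is a fixed multiple of some $E_kH_lE_{k'}$. The blocks $X_{0k}$ and $X_{k0}$ generate all the operators $|k\>\<k'|\otimes\one$. Together with $X_{x,m+1}$, they express $\hat P_x=\one\otimes P_x$ as a fixed polynomial in the $E_k$ and $H_l$. We conclude that there are polynomials $w_x$, depending only on $m$ and $\kappa$, with
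\begin{equation}\label{eq:readback}
\|w_x((\Pi_t)_t)-\hat P_x\|\le C\kappa .
\end{equation}

\emph{A degrading map intertwines the tests.} Let $\mE'$ be built from another tuple of the sequence, and mark its operators with primes. Suppose that $\mE$ and $\mE'$ are $\epsilon$-equivalent. Let $\mT$ attain $\delta=\delta(\mE,\mE')$, and let $W:\sH\to\sH'\otimes\sH_E$ be a Stinespring isometry for it. We omit identities on $\sH_E$, and write $\|Z\|_2^2=\tr[Z^\dag Z]$ for operators with domain $\sH$. With $M_t=W^\dag\Pi'_tW$, we have
\[
\begin{split}
\|\Pi'_tW-W\Pi_t\|_2^2&=\tr[\Pi_t(\one-M_t)]+\tr[(\one-\Pi_t)M_t]\\
&\le4\tr[G_t(\Pi_t-M_t)]\\
&\le4\big(\tr(G_t)_+-\tr(G'_t)_+\big)+C\delta\ \le\ C(\epsilon+\delta).
\end{split}
\]
The three inequalities use, in turn, $|G_t|\ge\one/4$, the choice of $\mT$, and Eq.~(\ref{eq:helstrom}). Moving $W$ through each monomial of $w_x$, one factor at a time, and using Eq.~(\ref{eq:readback}), we obtain
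\begin{equation}\label{eq:intertwine}
\|\hat P'_xW-W\hat P_x\|_2\le C\kappa+C_\kappa\sqrt{\epsilon+\delta},
\end{equation}
where $C_\kappa$ depends only on $m$ and $\kappa$.

\emph{Conclusion.} Apply Lemma~\ref{lem:free} to the channel that appends a maximally mixed state on $\mathbb{C}^{m+2}$, applies $\mT$, and discards the first factor. This gives
\[
\frac1m\sum_x\|\hat P'_xW-W\hat P_x\|_2^2\ge\frac1m\sum_x\|(\one-\hat P'_x)W\hat P_x\|_2^2\ge\frac{1-\beta_m}r\ge\frac1{2r}.
\]
Fix $\kappa$ so that the term $C\kappa$ in Eq.~(\ref{eq:intertwine}) is at most $\frac12(2r)^{-1/2}$. Then $\epsilon+\delta\ge2c_0$ for an absolute constant $c_0>0$, and the same holds with $\mE$ and $\mE'$ exchanged. We may assume $\epsilon\le c_0$, and Proposition~\ref{prop:compact} supplies two $\epsilon$-equivalent members of our sequence.
\end{proof}

By Remark~\ref{rem:entropy}, the channels in Propositions~\ref{prop:many} and~\ref{prop:binary} can also be made to agree arbitrarily well in all the conditional von Neumann entropies considered there. Using those entropies in addition to $\Hmin$ does not restore stability.

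\section{Conclusions}\label{sec:concl}

The min-entropy characterization of degradability is a converse to the data-processing inequality. We have found that, for a fixed input, this converse tolerates small additive errors on exactly those families of targets that can be compressed. Families of cq-channels with commuting outputs are of this kind, and for $n\ge3$ letters and ancilla-free tasks the optimal rate is $\epsilon^{2/(n+1)}$. The family of all pairs of quantum states is not. In particular, the weight $\pg(\omega)$ in the randomization criterion of Ref.~\cite{jencova} cannot be dropped at the price of any modulus depending only on the input.

Two rates are left open. One is the optimal exponent for classical channels when the guessing tasks may use quantum ancillas. The other is the optimal exponent in Proposition~\ref{prop:upper} for $n=2$ when the outputs of $\mE$ do not commute.

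\appendix

\section{The dimension of the stand-ins is not computably bounded}\label{sec:app}

The proof of Corollary~\ref{cor:standin} picks a channel from each class, and gives no estimate of its dimension. This cannot be avoided.

\begin{proposition}
No computable function $F:\mathbb{N}^2\to\mathbb{N}$ satisfies $d_*(n,1/k)\le F(n,k)$ for all $n$ and $k$.
\end{proposition}

\begin{proof}
The entangled value of a two-player nonlocal game is the supremum of the winning probabilities of finite-dimensional quantum strategies. By the theorem $\mathrm{MIP}^*=\mathrm{RE}$~\cite{mip}, one can compute from any Turing machine a game whose entangled value is $1$ if the machine halts, and at most $1/2$ otherwise.

Consider a game with question distribution $\pi(x,y)$ and predicate $V(a,b|x,y)$. After padding, all question and answer sets have the same size $s$. Put $\epsilon=1/(400s)$, and let $D\ge d_*(s^2,\epsilon)$. We show that strategies of local dimension $D$, with arbitrary POVMs, come within $1/8$ of the entangled value.

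In any strategy, Alice's measurements leave Bob with subnormalized states $\sigma_{a|x}=p(a|x)\rho^{x,a}$, and $\sum_a\sigma_{a|x}$ does not depend on $x$. Bob's best response wins with probability
\[
v(\sigma)=\sum_y\pg\Big(\Big\{\sum_{x,a}\pi(x,y)V(a,b|x,y)\,\sigma_{a|x}\Big\}_b\Big).
\]
Regard $\{\rho^{x,a}\}$ as a cq-channel with $s^2$ letters, and take an $\epsilon$-equivalent channel with output space $\mathbb{C}^D$. Let $\rho'^{\,x,a}$ be its outputs on the same letters, and put $\sigma'_{a|x}=p(a|x)\rho'^{\,x,a}$. The term indexed by $y$ in $v(\sigma)$ is the guessing probability of an encoding, multiplied by at most $s\sum_x\pi(x,y)$. Hence $v(\sigma')\ge v(\sigma)-s\epsilon$.

The states $\sum_a\sigma_{a|x}$ cannot be distinguished from one another. By Eq.~(\ref{eq:helstrom}), the states $\sigma'_x=\sum_a\sigma'_{a|x}$ therefore satisfy $\frac12\|\sigma'_x-\sigma'_1\|_1\le2\epsilon$. Fix a purification $\psi\in\mathbb{C}^D\otimes\mathbb{C}^D$ of $\sigma'_1$. By Uhlmann's theorem and the Fuchs--van de Graaf inequalities, each $\sigma'_x$ has a purification $\psi_x$ within trace distance $2\sqrt\epsilon$ of $\psi$. Some POVM on the purifying factor of $\psi_x$ prepares the states $\sigma'_{a|x}$ on the other factor. Let Alice use these POVMs on $\psi$, and let Bob use the POVMs attaining $v(\sigma')$. They win with probability at least
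\[
v(\sigma)-s\epsilon-2\sqrt\epsilon\ge v(\sigma)-1/8 .
\]

If $F$ existed, we could take $D=F(s^2,400s)$ and approximate the best winning probability in local dimension $D$ to within $1/8$ by a finite search. This would distinguish entangled value $1$ from entangled value at most $1/2$, and so decide the halting problem.
\end{proof}

\end{document}
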